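# THE LIMITS OF ADAPTATION FOR GAUSSIAN SERIES PRIORS ON EXPONENTIAL FAMILIES OF LOW SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

A possibly unbounded density on the unit interval is estimated under two periodic Sobolev conditions, of order $p$ on its logarithm and of order $s$ on the density itself, where $0<s\le p<1/2$. The Fourier coefficients of the log-density are given conditionally independent, centred normal priors. If $s=p$, a mixture over power-law variances attains the minimax Hellinger rate $n^{-p/(2p+1)}$, provided the hyperprior on the regularity is supported away from zero and has enough mass near $p$. If $s<p$, every mixture with non-increasing variances misses the minimax rate by a power of $n$. The best posterior rate that such priors can achieve is $n^{-(p+s)/(2+4s)}$. The exact rate for unscaled power-law variances, which is slower still, is also determined.

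*Key words and phrases.* Gaussian series prior, infinite-dimensional exponential family, lower bound, posterior rate of convergence, unbounded density.

## 1. Introduction

We observe a sample $X^n=(X_1,\dots,X_n)$ from a density $f_0$ on $[0,1)$, which we identify with the circle. Let $\phi_{2k-1}(x)=\sqrt2\cos(2\pi kx)$ and $\phi_{2k}(x)=\sqrt2\sin(2\pi kx)$ for $k\geq1$. The model consists of the densities

$$f_\theta=e^{\theta-\psi(\theta)},\qquad \theta=\sum_{j\ge1}\theta_j\phi_j\in L_2,\qquad \psi(\theta)=\log\int e^\theta<\infty .$$

The loss is the Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|_2$. Without arguments, $h$ stands for $h(f_\theta,f_0)$.

For a function $u$, write $u_j=\int u\phi_j$ and $|u|_t^2=\sum_{j\ge1}j^{2t}u_j^2$. For $0<t<1$,

$$|u|_t^2\asymp\int_{-1/2}^{1/2}\|u(\cdot+y)-u\|_2^2\,|y|^{-1-2t}\,dy. \tag{1}$$

The family has natural parameters $\theta_j$ and mean-value parameters $\mu_j(\theta)=\int\phi_jf_\theta$. Scricciolo (2003) takes the $\theta_j$ to be normal with power-law variances and mixes over the exponent, as Belitser and Ghosal (2003) do in the normal sequence model. Her adaptation result, for integer smoothness, uses two Sobolev conditions, one on each set of parameters (Theorem 1 and Lemma 1 there).

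Above smoothness $1/2$, the condition on $\theta$ implies the condition of the same order on $f_\theta$. Below $1/2$ it does not. We ask whether adaptation persists in that range, and how far the second condition can be weakened. Throughout, $0<s\le p<1/2$, $R>0$ and

$$\mathcal F=\mathcal F(p,s,R)=\{f_\theta:\ |\theta|_p\le R,\ |f_\theta|_s\le R\}.$$

We show that adaptation persists when $s=p$. When $s<p$, no choice of non-increasing variances gives the minimax rate, and we find the best rate that remains.

Upper bounds for this model were obtained by Scricciolo (2006), van der Vaart and van Zanten (2008), Rivoirard and Rousseau (2012), Gao and Zhou (2016) and Dolera, Favaro and Giordano (2026). The closest work is Rousseau and Szabó (2017), which gives upper and lower bounds for hierarchical and empirical Bayes series priors. The log-density is bounded in all these results.

Castillo (2008) gives lower bounds for individual Gaussian priors. Agapiou and Wang (2024) and Giordano, Ray and Schmidt-Hieber (2022) show that all Gaussian priors are suboptimal over certain Besov and compositional classes. Their proofs use the linearity of the posterior mean in white noise. Our obstruction is also a form of spatial inhomogeneity, but it is created by the Fisher information within a Sobolev ellipsoid. The proof does not use conjugacy, and it covers arbitrary hyperpriors on non-increasing variances.

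## 2. Main results

For a summable sequence $v$ of non-negative numbers, let $\Pi_v$ make the $\theta_j$ independent $N(0,v_j)$. We consider two families of sequences.

- $\mathcal V_1$ consists of the sequences $v_j=j^{-1-2\alpha}\mathbf 1\{j\le N\}$ with $\alpha>0$ and $n\le N\le\infty$. The corresponding priors are denoted by $\Pi_{\alpha,N}$.
- $\mathcal V_2$ consists of all non-increasing summable sequences. It allows any combination of regularity, scaling and truncation.

Put $\varepsilon_n(a)=n^{-a/(1+2a)}$ and

$$a_1=\frac{2p-1+\sqrt{1+4p^2+4s}}4,\qquad a_2=\frac{p+s}{2(1-p+s)},\qquad a_3=\min\Big\{p,\frac{(p+s)(1-2s)}{2(1-2p)}\Big\}.$$

These give, in order, the best rate for $\mathcal V_1$, the best rate for $\mathcal V_2$ and the minimax exponent. All three equal $p$ when $s=p$. When $s<p$,

$$a_1<a_2<a_3\le p .$$

Indeed, the function

$$a(\gamma)=\frac{\gamma(p+s)}{2(\gamma-p+s)},\qquad\gamma\ge1, \tag{2}$$

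is then decreasing, with $a_2=a(1)$ and $a_1=a(1+2a_1)$. The inequality $a_2<a_3$ reduces to $(p-s)(1-2p)>0$ and $(p-s)(1+2s)>0$.

**Theorem 1.** *Let $0<s<p<1/2$, $i\in\{1,2\}$ and $\varepsilon_n=\varepsilon_n(a_i)$.*

*(a) There are $c>0$, densities $f_0=f_{0,n}\in\mathcal F$, and events of probability tending to one under $f_{0,n}$, on which*

$$\Pi_v(h<c\,\varepsilon_n\mid X^n)\le e^{-c^2n\varepsilon_n^2}\quad\text{simultaneously for all }v\in\mathcal V_i. \tag{3}$$

*(b) For every positive sequence $\rho_n\to0$, there are a single $f_0\in\mathcal F$ and a subsequence of sample sizes along which $\sup_{v\in\mathcal V_i}\Pi_v(h<\rho_n\varepsilon_n\mid X^n)\to0$ in outer probability.*

The posterior of a mixture is an average of the posteriors of its components. Both assertions therefore hold for every hyperprior on $\mathcal V_i$, even one depending on $n$. They also hold for every data-driven choice of $v\in\mathcal V_i$.

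PROOF. The sampling density has a high, narrow plateau carrying a fast oscillation. Variances large enough to follow the oscillation make the posterior too diffuse on the rest of the interval.

Let $\gamma=1+2a_1$ if $i=1$ and $\gamma=1$ if $i=2$, so that $1\le\gamma<2$. Fix $\kappa\in(0,1]$ and a trigonometric polynomial $\tau$ of mean zero. Define $K,H,\varepsilon,\delta$ by

$$n=K^{1+p+s-(p-s)/\gamma},\qquad H=K^{p-s},\qquad \varepsilon^2=K^{-(p+s)},\qquad\delta=\kappa K^{-2p}. \tag{4}$$

By (2), $\varepsilon=\varepsilon_n(a_i)$. With $I=[0,\delta)$, set

$$\sigma(x)=\big(\log H+(-1)^{\lfloor Kx\rfloor}\big)\mathbf 1_I(x),\qquad \theta_0=\tau+\sigma-\textstyle\int\sigma,\qquad f_0=f_{\theta_0}. \tag{5}$$

We claim that (3) holds for large $n$ on the event $\mathcal E_n$ of Lemma 3, with a constant $c=c(\tau,\kappa)>0$. If $i=2$, or if $i=1$ and $\alpha\ge a_1$, Lemma 4 applies to every finite truncation of $v$. Lemma 1 and (9) then give the claim. If $i=1$ and $\alpha<a_1$, then

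$$\sum_j\min(1,nv_j)\ge\lfloor n^{1/\gamma}\rfloor\ge n\varepsilon^2/2,$$

and the claim follows from Lemma 2(c). For $\tau=0$ and small $\kappa$, Lemma 3 shows that $f_0\in\mathcal F$ for large $n$. This proves (a).

For (b), use the metric $\mathrm d(\theta,\theta')=|\theta-\theta'|_p+|f_\theta-f_{\theta'}|_s$, which dominates $h^2(f_\theta,f_{\theta'})$. The Fejér means of any $\theta_0$ in (5) converge to it in this metric. Indeed, they are uniformly bounded and converge in $|\cdot|_p$. Their densities are thus bounded in $|\cdot|_p$, by (1), and converge in $L_2$. By interpolation, they converge in $|\cdot|_s$.

Start with $\tau_0=0$ and $b_1=R/3$. Given $\tau_{k-1}$ and $b_k$, use (5) with $\tau=\tau_{k-1}$, a small $\kappa$ and a large $n=n_k>n_{k-1}$. Call the resulting function $\theta^{(k)}$. By Lemma 3 we can ensure that (3) holds on $\mathcal E_n$ and that

$$\mathrm d(\theta^{(k)},\tau_{k-1})<b_k,\qquad P_{\theta^{(k)}}(\mathcal E_n)>1-1/k,\qquad 2\rho_n<c,\qquad e^{-c^2n\varepsilon_n^2}<1/k .$$

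Choose $0<b_{k+1}\le b_k/2$ with $4b_{k+1}\le\min\{\rho_n^2\varepsilon_n^2,(k^2n)^{-1}\}$. Let $\tau_k$ be a Fejér mean of $\theta^{(k)}$ within distance $b_{k+1}$ of it.

The sequence $(\tau_k)$ is Cauchy. Hence $\tau_k\to\theta_*$ in $|\cdot|_p$ and $f_{\tau_k}\to f_*$ in $|\cdot|_s$, where $f_*$ is a density. Passing to an almost everywhere convergent subsequence shows that $f_*=f_{\theta_*}$. Moreover, $\mathrm d(\theta_*,0)\le R$ and $\mathrm d(\theta_*,\theta^{(k)})\le4b_{k+1}$.

At $n=n_k$, the laws of $X^n$ under $f_*$ and $f_{\theta^{(k)}}$ differ by at most $1/k$ in total variation. Also, the Hellinger ball of radius $\rho_n\varepsilon_n$ about $f_*$ is contained in the ball in (3). Thus (b) holds with $f_0=f_*$. □

Both lower bounds are attained.

**Theorem 2.** *Let $0<s\le p<1/2$ and $M_n\to\infty$. Then*

$$\sup_{f_0\in\mathcal F}E_0\,\Pi(h>M_n\varepsilon_n\mid X^n)\to0$$

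*in each of the following cases.*

*(a) $\varepsilon_n=\varepsilon_n(a_1)$ and $\Pi=\int\Pi_{\alpha,N_n}\,w(d\alpha)$ with $n\le N_n\le\infty$. Here $w$ is a probability measure on $[\underline\alpha,\infty)$ for some $\underline\alpha>0$, and $w([a_1-1/\log n,a_1])\ge1/n$ for large $n$.*

*(b) $\varepsilon_n=\varepsilon_n(a_2)=n^{-(p+s)/(2+4s)}$ and $\Pi=\Pi_v$, where $v_j=j^{-2p}/(n\varepsilon_n^2)$ for $j\le2\lceil n^{1/(1+2s)}\rceil$ and $v_j=0$ otherwise.*

The mass condition in (a) holds if $w$ has an atom at $a_1$, or a positive continuous density near $a_1$. A single prior therefore adapts to all $(p,s)$ with $a_1>\underline\alpha$. For $s=p$ its rate is $n^{-p/(2p+1)}$.

PROOF. Write $\varepsilon=\varepsilon_n$ and $\Lambda_n(\theta)=\prod_i(f_\theta/f_0)(X_i)$. We may assume that $M_n\le\log n$. All bounds below are uniform over $\mathcal F$. If $Z>0$, $E_0Z\le1$ and $E_0(-\log Z)\lesssim n\varepsilon^2$, then $E_0(-\log Z)_+\lesssim n\varepsilon^2$, and so

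$$P_0(Z\ge e^{-M_nn\varepsilon^2})\to1. \tag{6}$$

We begin with (b). For $K=\lceil n^{1/(1+2s)}\rceil$,

$$K^{-(p+s)}\le\varepsilon^2,\qquad\sum_j\log(1+nv_j)\lesssim K^{1-2p}\varepsilon^{-2}\asymp n\varepsilon^2.$$

Lemma 5 thus applies with $\Delta\asymp n\varepsilon^2$. Apply (6) to the numerator of the posterior and Markov's inequality to its denominator. With probability tending to one, $\Pi(h\le C\varepsilon\mid X^n)\ge e^{-2M_nn\varepsilon^2}$. Lemma 1 then gives

$$\Pi(h>M_n\varepsilon\mid X^n)\le\exp\{[2M_n-(M_n-C)^2]n\varepsilon^2\}\to0.$$

For (a), take $K=\lceil\varepsilon^{-2/(p+s)}\rceil$. Equation (2) gives $K^{1+2a_1-2p}\asymp n\varepsilon^2$ and $K=o(n)$. For $\alpha\in[a_1-1/\log n,a_1]$,

$$\sum_j\log(1+nj^{-1-2\alpha})\lesssim n^{1/(1+2\alpha)}\lesssim n\varepsilon^2 .$$

Lemma 5 applies to these $\alpha$ with $\Delta\asymp n\varepsilon^2$. By Jensen's inequality in $\alpha$, (6) holds for $Z=\int\Lambda_n\,d\Pi$.

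It remains to bound the numerator. We may assume that $\underline\alpha<a_1$. Define $\alpha_k$ by $\varepsilon_n(\alpha_k)=2^k\varepsilon$, stopping at the first $k$ for which $\alpha_k\le\underline\alpha$. For large $n$, all the $\alpha_k$ exceed $\underline\alpha/2$. Let $C$ be the constant of Lemma 6, and let $k_n$ be the largest $k$ with $C2^k\le M_n$.

By Lemma 6, the components with $\alpha\ge\alpha_{k_n}$ contribute at most $e^{-cM_n^2n\varepsilon^2}$ to $\int_{h>M_n\varepsilon}\Lambda_n\,d\Pi$, with probability tending to one.

Now let $\alpha\in[\alpha_{k+1},\alpha_k)$ with $k\ge k_n$. Put $T_k=C\varepsilon_n(\alpha_{k+1})$ and $n'=\lfloor\eta n\rfloor$, with $0<\eta<1$. Then

$$\sum_{j\le N_n}\min(1,n'j^{-1-2\alpha})\gtrsim\eta^{1/(1+\underline\alpha)}\,nT_k^2.$$

For a small fixed $\eta$, Lemma 2(c) therefore applies with sample size $n'$ and $t=2T_k$. Its bound holds for every sample, and the prior is the average of its posteriors under the marginal law of the data. Consequently

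$$\Pi_{\alpha,N_n}(h\le T_k)\le e^{-cnT_k^2}.$$

Use Markov's inequality on $\{h\le T_k\}$ and Lemma 6 on its complement. After decreasing $c$, the whole contribution of $[\alpha_{k+1},\alpha_k)$ to $\int\Lambda_n\,d\Pi$ is at most $2e^{-cnT_k^2}$, except with probability $5e^{-cnT_k^2}$.

Summing over $k\ge k_n$ shows that the numerator is $O(e^{-c'M_n^2n\varepsilon^2})$ with probability tending to one. Together with (6), this proves (a). □

The loss in Theorem 1 is due to the priors, since other estimators do polynomially better.

**Theorem 3.** *For $0<s\le p<1/2$,*

$$\varepsilon_n^2(a_3)\lesssim\inf_{\hat f}\sup_{f_0\in\mathcal F}E_0h^2(\hat f,f_0)\lesssim\varepsilon_n^2(a_3)\log^2n .$$

*If $4p+2s>1$ or $s=p$, then $a_3=p$ and the logarithmic factor can be removed.*

PROOF. Let $f=f_\theta\in\mathcal F$. For a dyadic interval $Q$ with halves $Q_\pm$, let $\bar f_Q$ be the average of $f$ on $Q$, and let $c_Q$ be the Haar coefficient of $\sqrt f$. Put

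$$A_Q=\iint_{Q_+\times Q_-}\frac{(\theta(x)-\theta(y))^2}{|x-y|^{1+2p}}\,dx\,dy,\qquad B_Q=\iint_{Q_+\times Q_-}\frac{(f(x)-f(y))^2}{|x-y|^{1+2s}}\,dx\,dy.$$

The rectangles $Q_+\times Q_-$ are disjoint, so (1) gives $\sum_Q(A_Q+B_Q)\lesssim1$. For $x,y>0$,

$$4|\sqrt x-\sqrt y|\le(\sqrt x+\sqrt y)|\log(x/y)|,\qquad 4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y).$$

By the Cauchy–Schwarz inequality, these yield respectively

$$c_Q^2\lesssim\bar f_Q|Q|^{2p}A_Q,\qquad c_Q^2\lesssim|Q|^{p+s}\sqrt{A_QB_Q}. \tag{7}$$

Let $t=\varepsilon_n(a_3)$ and $K=t^{-2/(p+s)}$. Retain the constant term of the Haar expansion and those $Q$ with $|Q|>1/K$ and $\bar f_Q|Q|^{2p}>t^2$. By (7), the discarded terms have squared norm $O(t^2)$.

The Sobolev embedding gives $\|f\|_q\lesssim1$ for $q=2/(1-2s)$. Hence the number of retained intervals of length $2^{-l}$ is at most

$$N_l=2^l\min\{1,C(t^22^{2pl})^{-q}\}.$$

Consider all Haar subspaces that obey these restrictions. Their dimensions, and the logarithm of their number, are at most

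$$V=1+\sum_{2^l<K}N_l\log(e2^l/N_l).$$

If $2pq>1$, that is, $4p+2s>1$, then $V\lesssim t^{-1/p}$. If $s=p$, then $V\lesssim K=t^{-1/p}$. Otherwise,

$$V\lesssim K^{1-(p-s)q}\log^2n=t^{-1/a_3}\log^2n.$$

Birgé (2006) shows that, for any finite family $\mathcal S$ of subspaces of $L_2$ of dimension at most $V$, some estimator has squared Hellinger risk bounded by a universal constant times

$$\min_{S\in\mathcal S}\operatorname{dist}^2(\sqrt f,S)+(V+\log|\mathcal S|)/n.$$

Since $t^{-1/a_3}=nt^2$, the upper bounds follow.

For the lower bound we record a consequence of (1). Suppose that $K\delta\ge1$, that $u$ vanishes outside $[0,\delta)$, and that $u$ has $O(K\delta)$ jumps and is constant between them. Then $\|u(\cdot+y)-u\|_2^2\lesssim\|u\|_\infty^2\delta\min(1,K|y|)$, so

$$|u|_t^2\lesssim\|u\|_\infty^2\,\delta K^{2t},\qquad0<t<1/2. \tag{8}$$

Divide $[0,\delta)$ into cells of length $1/K$. Consider densities proportional to $1$ off $[0,\delta)$, and to $H(1+b)$ and $H(1-b)$ on the two halves of each cell, in either order. We use two choices of parameters:

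- $H=\delta=1$ and $b=\kappa K^{-p}$;
- if $s<p$, $H=K^{p-s}$, $\delta\sim\kappa H^{-q}$ and $b^2\delta=\kappa K^{-2p}$.

In both cases $b\to0$, $K\delta\to\infty$, and the normalizing constant tends to one. Apply (8) separately to the plateau and the oscillation. This shows that the densities belong to $\mathcal F$ for small $\kappa$ and large $K$.

Choose $K$ so that $Hb^2/K\asymp1/n$. Assouad's lemma bounds the risk below by a multiple of $Hb^2\delta$. The two choices give $\varepsilon_n^2(a)$ for the two values of $a$ in the definition of $a_3$. □

Scricciolo (2003) asks whether the series may be cut at a level depending on $n$ without changing the rate. In the present range, Theorem 2(a) shows that $n$ terms suffice, as they do in the smoother setting of Rousseau and Szabó (2017). Theorem 1 shows that no truncation of non-increasing variances restores the minimax rate when $s<p$.

Theorem 1 concerns the posterior distribution, and we make no corresponding claim for the posterior expected density. We also leave open non-monotone variances and the endpoint $p=1/2$.

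## APPENDIX

Under $\Pi_v$, the series $\theta(x)$ converges almost surely for each $x$. If $\theta^N$ denotes its partial sum, Gaussian moment bounds give $\int\|e^{\theta^N}-e^\theta\|_1\,d\Pi_v\to0$. Fix a sample. Since $\psi\ge0$, the likelihoods at $\theta^N$ are bounded in $L_2(\Pi_v)$, and hence converge in $L_1(\Pi_v)$. Fatou's lemma gives

$$\Pi_v(h<t\mid X^n)\le\liminf_{N\to\infty}\Pi_{v^N}(h<t\mid X^n), \tag{9}$$

where $v^N$ is the truncation of $v$ at $N$.

For finitely supported $v$, the symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the posterior. We write $f_0=f_{\theta_0}$ and

$$r^2=\mathbb Eh^2,\qquad d_n(v)=\sum_j\min(1,nv_j),\qquad m_j=\mathbb E\theta_j,$$

$$y_j=\mathbb E\mu_j(\theta)-\mu_j(\theta_0),\qquad \xi_j=\frac1n\sum_{i=1}^n\phi_j(X_i)-\mu_j(\theta_0).$$

The ratio $m_j^2/v_j$ is read as zero when $v_j=0$.

**Lemma 1.** *Let $v$ be finitely supported. For every sample and all $t,u\ge0$,*

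$$\Pi_v(h\le t\mid X^n)\,\Pi_v(h\ge t+u\mid X^n)\le e^{-nu^2}.$$

*Consequently, if $t\ge n^{-1/2}$ and $r>3t$, then $\Pi_v(h\le t\mid X^n)\le e^{-nt^2}$.*

PROOF. We follow Maurey's (1991) method of deriving concentration from the Prékopa–Leindler inequality. We have

$$f_{(\theta+\theta')/2}=\frac{\sqrt{f_\theta f_{\theta'}}}{1-h^2(f_\theta,f_{\theta'})/2}.$$

The prior is log-concave, so the posterior density $\pi$ satisfies

$$\pi\big((\theta+\theta')/2\big)\ge e^{nh^2(f_\theta,f_{\theta'})/2}\sqrt{\pi(\theta)\pi(\theta')}.$$

Apply the Prékopa–Leindler inequality to the restrictions of $\pi$ to the two sets. This proves the first assertion.

If $\Pi_v(h\le t\mid X^n)>e^{-nt^2}$, it follows that $\Pi_v(h\ge2t+z\mid X^n)\le e^{-nz^2}$ for $z\geq0$. Then $r\le2t+n^{-1/2}\le 3t$. □

**Lemma 2.** *Let $f_0\in\mathcal F$. There are $c_0,C_0>0$, depending only on $s$ and $R$, such that the following hold for every sample.*

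*(a) If $v$ is finitely supported, then for all $j$,*

$$m_j(y_j-\xi_j)=-\frac{m_j^2}{nv_j},\qquad \operatorname{Cov}(\theta_j,\mu_j(\theta))\le2\min(v_j,1/n).$$

*(b) If $v$ is finitely supported and $r\le c_0$, then $d_n(v)\le C_0(1+nr^2)$.*

*(c) If $v$ is summable, $n^{-1/2}\le t\le c_0/3$ and $d_n(v)>10C_0nt^2$, then $\Pi_v(h<t\mid X^n)\le e^{-nt^2}$.*

PROOF. Let $U=-\log\pi$. For $v_j>0$,

$$\partial_jU=\theta_j/v_j+n\big(\mu_j(\theta)-\mu_j(\theta_0)-\xi_j\big),\qquad\partial_j^2U\le1/v_j+2n.$$

Integration by parts gives $\mathbb E(F\partial_jU)=\mathbb E\partial_jF$. In particular, $\mathbb E\partial_jU=0$ and $\mathbb E(\partial_jU)^2=\mathbb E\partial_j^2U$. The first of these is the identity in (a). Together they give the Cramér–Rao bound

$$\operatorname{Var}F\ge(\mathbb E\partial_jF)^2\,\frac{v_j}{1+2nv_j}. \tag{10}$$

Taking $F=\theta_j-m_j$, we obtain

$$n\operatorname{Cov}(\theta_j,\mu_j(\theta))=1-\frac{\operatorname{Var}\theta_j}{v_j}\le\frac{2nv_j}{1+2nv_j}.$$

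This proves (a), which is trivial when $v_j=0$.

For (b), take $F_j=\int\phi_j(\sqrt{f_\theta}-\sqrt{f_0})$. Then $\partial_jF_j=A_j(f_\theta)/2$, where

$$A_j(f)=\int\phi_j^2\sqrt f-\int\phi_jf\int\phi_j\sqrt f,\qquad|A_j(f_\theta)-A_j(f_0)|\le7h.$$

Since $\int f_0\log f_0\ge0$, we have $\psi(\theta_0)\le\int f_0\theta_0\le R^2$. Jensen's inequality for the probability density $\phi_j^2$ gives

$$A_j(f_0)\ge e^{-R-R^2/2}-Rj^{-s}.$$

Set $c_0=e^{-R-R^2/2}/28$. If $r\le c_0$, then $\mathbb EA_j(f_\theta)\ge7c_0$ for $j>j_0(s,R)$. Bessel's inequality and (10) now yield

$$r^2\ge\sum_{j>j_0}\mathbb EF_j^2\gtrsim\frac{d_n(v)-j_0}{n}.$$

This proves (b).

Under the hypotheses of (c), part (b) forces $r>3t$ for all sufficiently long truncations of $v$. Apply Lemma 1 and (9). □

In the next two lemmas, $s<p$, $1\le\gamma<2$, and $f_0$ is given by (4) and (5). Constants may depend on $p,s,\gamma,\tau,\kappa$. Put

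$$L=\log n,\qquad D=2\lceil n\varepsilon^2/2\rceil,\qquad\Xi=\sum_{j\le D}\xi_j\phi_j.$$

Then $H\delta=\kappa\varepsilon^2$ and $(D/K)^\gamma\asymp1/H$. Also, $f_0\asymp H$ on $I$ and $f_0\asymp1$ elsewhere. Each of

$$\frac1{K\delta},\qquad\frac HD,\qquad H\varepsilon^2,\qquad H\Big(\frac DK\Big)^2 \tag{11}$$

is bounded by a negative power of $n$ for large $n$.

**Lemma 3.** *With a constant $C$ not depending on $\kappa$,*

$$\limsup_n\big(|\theta_0-\tau|_p+|f_0-f_\tau|_s\big)\le C\sqrt\kappa.$$

*Moreover, $P_0(\mathcal E_n)\to1$, where*

$$\mathcal E_n=\Big\{\|\Xi\|_\infty\le1/L,\quad\sum_{j\le N}\xi_j^2\le18N/n\ \text{ for all }N\ge D\Big\}.$$

PROOF. By (8),

$$|\sigma|_p^2\lesssim\delta^{1-2p}\log^2H+\delta K^{2p}=\kappa+o(1),\qquad|e^\sigma-1|_s^2\lesssim H^2\delta K^{2s}=\kappa,$$

with constants independent of $\kappa$. In addition, $\|e^\sigma-1\|_2\to0$. Multiplication by $e^\tau$ is bounded for the norm $\|\cdot\|_2+|\cdot|_s$, so the first assertion follows.

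Expand $n\sum_{j\le N}\xi_j^2$ as a double sum over the observations. Its diagonal part is at most $8N$. The remainder is centred, with variance at most $2\operatorname{tr}\Sigma^2\le4N\|f_0\|_\infty$, where $\Sigma$ is the covariance matrix of $(\phi_j(X_1))_{j\le N}$. The sum therefore exceeds $9N$ with probability $O(H/N)$. A union bound over $N=2^kD$ gives the second condition in $\mathcal E_n$ with probability $1-O(H/D)$.

For fixed $x$, $\Xi(x)$ is an average of centred independent variables bounded by $2D$, with variances $O(HD)$. Bernstein's exponential inequality gives

$$P_0\big(|\Xi(x)|>1/(2L)\big)\le2\exp\{-c/(H\varepsilon^2L^2)\}.$$

The supremum of $|\Xi|$ is at most twice its maximum over a grid of $O(D)$ points. A union bound and (11) finish the proof. □

**Lemma 4.** *There is $\eta>0$ such that the following holds on $\mathcal E_n$ for all large $n$. Let $v$ be finitely supported and non-increasing. If $\gamma>1$, let $j^\gamma v_j$ also be non-increasing. Then $r>\eta\varepsilon$.*

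PROOF. Suppose that $r\le\eta\varepsilon$, with $\eta\leq1$ small. Implied constants do not depend on $\eta$. All estimates are uniform in $v$ and in the sample in $\mathcal E_n$.

By Lemmas 2(b) and 3, $d_n(v)\lesssim\eta^2n\varepsilon^2$ for large $n$, so we may assume that $d_n(v)<D$. Monotonicity gives $j\min(1,nv_j)\le d_n(v)$, and in particular $nv_D<1$. It follows that

$$nv_j\le(D/j)^\gamma\quad(j\ge D),\qquad\sum_{j>D}v_j\lesssim\eta^2\varepsilon^2. \tag{12}$$

Summation by parts on $\mathcal E_n$, with the non-increasing weights $v_{\max(j,D)}$, also gives

$$\sum_{j>D}nv_j\xi_j^2\le18\Big(Dv_D+\sum_{j>D}v_j\Big)\le\frac{18d_n(v)}n\lesssim\eta^2\varepsilon^2. \tag{13}$$

*Step 1: control of the log-density.* A small Hellinger distance does not prevent $\ell=\log(f_\theta/f_0)$ from being very negative on a small set. We therefore first bound

$$J=\mathbb E\int(f_\theta-f_0)\ell<\infty.$$

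Write $\ell=\ell^\flat+\ell^\sharp$, where $\ell^\flat=\ell\,\mathbf 1\{|\ell|\le1\}$. Since $f_0\gtrsim1$ and $(e^\ell-1)\ell\gtrsim\min(\ell^2,|\ell|)$,

$$\mathbb E\|\ell^\flat\|_2^2+\mathbb E\|\ell^\sharp\|_1\lesssim J.$$

Let $e_j=m_j-\tau_j=\mathbb E\ell_j+\sigma_j$. Parseval's identity gives

$$J=\sum_je_jy_j+\sum_j\operatorname{Cov}(\theta_j,\mu_j(\theta))-\mathbb E\int\sigma(f_\theta-f_0).$$

The covariances sum to at most $2d_n(v)/n\lesssim\varepsilon^2$. The last term is $O(L\varepsilon^2)$, because $|\sigma|\lesssim L\mathbf 1_I$ and

$$\int_I|f_\theta-f_0|\le h^2+2h\Big(\int_If_0\Big)^{1/2}.$$

In the first sum, write $e_jy_j=e_j\xi_j+e_j(y_j-\xi_j)$. There are finitely many $j$ with $\tau_j\ne0$, and they are all below $D$ for large $n$. For these indices, $|y_j|+|\xi_j|\lesssim\varepsilon$, so

$$|e_j(y_j-\xi_j)|\lesssim\varepsilon(\sqrt J+J+L\delta).$$

For all other $j$, Lemma 2(a) gives $e_j(y_j-\xi_j)=-m_j^2/(nv_j)\le0$. In particular, $e_jy_j\le nv_j\xi_j^2/4$ for $j>D$, and (13) applies. Finally,

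$$\sum_{j\le D}e_j\xi_j=\mathbb E\int(\ell^\flat+\sigma+\ell^\sharp)\,\Xi\lesssim\varepsilon(\sqrt J+L\varepsilon)+J/L.$$

Altogether, $J\lesssim L\varepsilon^2+\varepsilon\sqrt J+(\varepsilon+1/L)J$. Hence $J\lesssim L\varepsilon^2$, and

$$\mathbb E\|\ell^\flat\|_2^2+\mathbb E\|\ell^\sharp\|_1\lesssim L\varepsilon^2. \tag{14}$$

*Step 2: second differences.* Define

$$Bu(x)=u(x)-\tfrac12\{u(x+1/K)+u(x-1/K)\}.$$

Then $B\phi_j=b_j\phi_j$, with $0\le b_j\le2$ and $b_j\lesssim(j/K)^2$. Since $\gamma<2$, (12) implies

$$b_j\,nv_j\lesssim(D/K)^\gamma\asymp1/H,\qquad j>D. \tag{15}$$

Let $\Gamma$ be the orthogonal projection on the span of $\phi_1,\dots,\phi_D$. Decompose $B\theta=Y^\flat+Y^\sharp+G+Z$, where

$$Y^\flat=B\Gamma(\theta_0+\ell^\flat),\qquad Y^\sharp=B\Gamma\ell^\sharp,$$

$$G=\sum_{j>D}b_jm_j\phi_j,\qquad Z=\sum_{j>D}b_j(\theta_j-m_j)\phi_j.$$

By $|\theta_0|_p\lesssim1$, (14) and (11),

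$$\mathbb E\|Y^\flat\|_2^2\lesssim(D/K)^{4-2p}K^{-2p}+(D/K)^4L\varepsilon^2=o(\delta). \tag{16}$$

The norm of $\Gamma$ on $L_1$ is $O(L)$. Bernstein's inequality for derivatives of trigonometric polynomials therefore gives

$$\mathbb E\|Y^\sharp\|_1\lesssim(D/K)^2L^2\varepsilon^2=o(\delta). \tag{17}$$

The Hessian of $U$ dominates $\operatorname{diag}(1/v_j)$. By Brascamp and Lieb (1976), $\operatorname{Var}F\le\mathbb E\sum_jv_j(\partial_jF)^2$ for smooth $F$. Apply this to $Z(x)$ and $Z(x)^2$, and use (12):

$$\sup_x\mathbb EZ(x)^2\lesssim\eta^2\varepsilon^2,\qquad\sup_x\mathbb EZ(x)^4\lesssim\varepsilon^4. \tag{18}$$

*Step 3: the high-frequency mean.* Put $S=\sum_{j>D}b_jm_j^2/(nv_j)$. By (15), $\|G\|_2^2\lesssim S/H$. Multiplying the relations of Lemma 2(a) by $b_j$ and summing gives

$$S\le\sum_jb_jm_j\xi_j+\frac{4d_n(v)}n-\mathbb E\int(B\theta)(f_\theta-f_0). \tag{19}$$

In the first sum, the terms with $j>D$ contribute $O(\eta\varepsilon\sqrt S)$, by (13). The remaining terms add up to $\mathbb E\int(Y^\flat+Y^\sharp)\Xi$, which is $o(\varepsilon^2)$ by (16) and (17).

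In the last term of (19), the large values of $f_\theta$ have a favourable sign. For any non-decreasing $\Phi$,

$$\int(B\theta)\Phi(\theta)=\frac12\int\{\theta(x+1/K)-\theta(x)\}\{\Phi(\theta(x+1/K))-\Phi(\theta(x))\}\,dx\ge0.$$

Let $H'=\|f_0\|_\infty\asymp H$ and $g=\min(f_\theta,H')$. The excess $f_\theta-g$ is a non-decreasing function of $\theta(x)$. Hence

$$-\int(B\theta)(f_\theta-f_0)\le\int|B\theta|\,|g-f_0|.$$

The function $u=|\sqrt g-\sqrt{f_0}|$ satisfies $\|u\|_2\le h$ and $u^2\le H'$. Moreover,

$$|g-f_0|\le\min\{H',\ 2\sqrt{H'}\,u,\ 2\sqrt{f_0}\,u+u^2\}.$$

Use the first bound for $Y^\sharp$ and the second for $Y^\flat$ and $G$. Since $H\delta\asymp\varepsilon^2$,

$$\mathbb E\int(|Y^\sharp|+|Y^\flat|+|G|)\,|g-f_0|\lesssim o(\varepsilon^2)+\eta\varepsilon\sqrt S.$$

For $Z$, use the third bound and the inequality $|Z|u^2\le u^2+H'Z^4$. By (18) and (11),

$$\mathbb E\int|Z|\,|g-f_0|\lesssim\eta\varepsilon r+r^2+H\varepsilon^4\lesssim\eta^2\varepsilon^2+o(\varepsilon^2).$$

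Thus (19) becomes $S\lesssim\eta\varepsilon\sqrt S+(\eta^2+o(1))\varepsilon^2$. It follows that

$$\|G\|_2^2\lesssim(\eta^2+o(1))\,\delta. \tag{20}$$

*Step 4: contradiction.* On $I'=[1/K,\delta-1/K)$ we have $|B\sigma|=2$, while $\|B\tau\|_\infty\to0$. Since $B\theta_0=B\theta-B\ell$, for large $n$ we have

$$1\le|B\theta|+\min(1,|B\ell|)\quad\text{on }I'.$$

By (16)–(18) and (20),

$$\mathbb E\int_{I'}|B\theta|\lesssim(\eta+o(1))\delta.$$

Also, $\min(1,|\ell|)\lesssim|e^{\ell/2}-1|$ and $f_0\asymp H$ on $I$. Therefore

$$\mathbb E\int_{I'}\min(1,|B\ell|)\lesssim\mathbb E\int_I|e^{\ell/2}-1|\lesssim r\sqrt{\delta/H}\lesssim\eta\delta.$$

But $|I'|\ge\delta/2$ for large $n$. This is a contradiction when $\eta$ is small enough. □

**Lemma 5.** *Let $f_0\in\mathcal F$, let $K$ be a positive integer, and let $v$ be summable with $v_j>0$ for $j\le2K$. If*

$$\Delta\ge R^2nK^{-(p+s)}+R^2\max_{j\le2K}\frac{j^{-2p}}{v_j}+2\sum_j\log(1+nv_j),$$

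*then*

$$E_0\Big[-\log\int_{h^2\le2\Delta/n}\Lambda_n\,d\Pi_v\Big]\le2\Delta+2.$$

PROOF. We use the variational bound for the marginal likelihood, as in Zhang (2006). Let $g$ be the Fejér mean with coefficients $g_j=(1-\lceil j/2\rceil/K)_+\theta_{0j}$. The Fejér kernel is a probability density, so Jensen's inequality gives $\psi(g)\le\psi(\theta_0)$. Since $p+s\le1$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(f_0,f_g)\le\int f_0(\theta_0-g)\le\sum_j(j/K)^{p+s}|\theta_{0j}\mu_j(\theta_0)|\le R^2K^{-(p+s)}.$$

Let $\nu$ make the $\theta_j$ independent $N(g_j,u_j)$, where $u_j=v_j/(1+nv_j)$. Another application of Jensen's inequality gives $\int\psi\,d\nu\le\psi(g)+\sum_ju_j$. Furthermore, $nu_j\le\log(1+nv_j)$ and

$$2\,\mathrm{KL}(\nu,\Pi_v)\le\sum_{j\le2K}g_j^2/v_j+\sum_j\log(1+nv_j).$$

Combining these bounds,

$$n\int\mathrm{KL}(f_0,f_\theta)\,d\nu+\mathrm{KL}(\nu,\Pi_v)\le\Delta.$$

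Since $h^2\le\mathrm{KL}(f_0,f_\theta)$, the set $A=\{h^2\le2\Delta/n\}$ has $\nu(A)\ge1/2$. By the chain rule, the conditional law $\nu_A$ satisfies $\mathrm{KL}(\nu_A,\Pi_v)\le2\,\mathrm{KL}(\nu,\Pi_v)+2\log2$. Finally, Jensen's inequality gives

$$-\log\int_A\Lambda_n\,d\Pi_v\le-\int\log\Lambda_n\,d\nu_A+\mathrm{KL}(\nu_A,\Pi_v).$$

Taking expectations proves the lemma. □

**Lemma 6.** *Let $\alpha$ range over a compact subset of $(0,\infty)$. There are $C,c>0$ such that the following holds for large $n$. If $\Pi'$ is a mixture, of total mass at most one, of priors $\Pi_{\alpha',N}$ with $\alpha'\ge\alpha$, and $C\varepsilon_n(\alpha)\le T\le1$, then*

$$P_0\Big(\int_{h>T}\Lambda_n\,d\Pi'>e^{-cnT^2}\Big)\le4e^{-cnT^2}.$$

PROOF. We first check that, uniformly in $\alpha$,

$$-\log\Pi_{\alpha,\infty}(\|\theta\|_\infty<t)\lesssim t^{-1/\alpha},\qquad 0<t\le1. \tag{21}$$

The block $\sum_{2^l\le j<2^{l+1}}\theta_j\phi_j$ has pointwise standard deviation at most $\sqrt2\,2^{-l\alpha}$. Its supremum norm is at most twice its largest absolute value at $2^{l+3}$ equally spaced points. Choose $l_0$ with $2^{-l_0\alpha}\asymp t$, and require these values to be at most $c\,t\,2^{-\alpha|l-l_0|/2}$. For small $c$ this ensures $\|\theta\|_\infty<t$. By Šidák's inequality, minus the logarithm of the probability of these requirements is at most a constant times

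$$\sum_{l\le l_0}2^l(1+l_0-l)+\sum_{l>l_0}2^l\exp\{-c'2^{\alpha(l-l_0)}\}\lesssim2^{l_0}.$$

This proves (21).

If $t$ exceeds a large multiple of $\varepsilon_n(\alpha)$, the left side of (21) is at most $nt^2$. Theorem 2.1 of van der Vaart and van Zanten (2008) then gives a set $\mathcal B$ with $\Pi_{\alpha,\infty}(\mathcal B^c)\le e^{-2nt^2}$ that is covered by $e^{12nt^2}$ supremum-norm balls of radius $3t$.

Their set is the sum of a supremum-norm ball and a Cameron–Martin ball, so it is convex and symmetric. Anderson's inequality therefore gives $\Pi'(\mathcal B^c)\le e^{-2nt^2}$. Their Lemma 3.1 states that

$$h(f_\theta,f_{\theta'})\le\|\theta-\theta'\|_\infty e^{\|\theta-\theta'\|_\infty/2},$$

so the covering is also a Hellinger covering of radius $O(t)$.

By Theorem 7.1 of Ghosal, Ghosh and van der Vaart (2000), there is consequently a test $\varphi$ with $E_0\varphi\le2e^{-nt^2}$ whose error of the second kind is at most $e^{-2nt^2}$ on $\mathcal B\cap\{h>C't\}$, for a constant $C'$. Hence

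$$E_0\Big[(1-\varphi)\int_{h>C't}\Lambda_n\,d\Pi'\Big]\le2e^{-2nt^2}.$$

Take $t=T/C'$ and apply Markov's inequality. □
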